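# Exploration without Closedness: The Peak Number Characterizes Learning with Non-linear Critics

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for exploration with non-linear critics usually assume that the critic class is closed under Bellman backups, or that the dynamics have some other special structure. We determine when these assumptions can be dropped, so that it is enough for the class to contain the value function of one good policy. The answer is a combinatorial parameter of the class, its *peak number*: the largest number of critics each of which exceeds all the others, by a given margin, at some input.

For a class with peak number $d$ and covering number $\mathcal N$, we give an algorithm with regret $\widetilde O(\sqrt{dH^3K\log\mathcal N})$, plus a term linear in the margin, over $K$ episodes of horizon $H$. The bound holds in every MDP, against every policy whose $Q$-function lies in the class. It does not depend on the number of states or actions, and approximation error is not amplified by $d$. We also prove a lower bound for every class, in the worst case over the ways it is attached to an MDP. Together, the bounds show that finding an $\varepsilon$-optimal policy takes $d/\varepsilon^2$ episodes, with $d$ measured at margin $\Theta(\varepsilon/H)$, up to a factor $\widetilde O(H^3\log\mathcal N)$. Bounded eluder dimension is neither necessary nor sufficient.

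## 1 Introduction

Feng, Yin, Agarwal and Yang [1] asked how an agent can explore provably well with general function approximation. Their actor-critic method, ENIAC, has polynomial sample complexity when the critic class has bounded eluder dimension and contains the Bellman backup of every bounded function. Its robust version replaces this closedness by a transfer condition on every bonus-augmented value function that the algorithm meets. Both conditions tie the class to the unknown dynamics.

One would prefer to assume only that the class can represent the values of a good policy. In deterministic systems, bounded eluder dimension is then enough [2]. In stochastic systems it is not, even for linear classes [3]. This leaves a basic question:

> Which critic classes allow efficient exploration when nothing is assumed about the dynamics?

We answer it. Call $f_1,\dots,f_n$ a system of *peaks at margin* $\alpha$ if each $f_j$ exceeds all the others by more than $\alpha$ at some point. Let $\mathrm{pk}(\mathcal G,\alpha)$ be the size of the largest such system in a class $\mathcal G$. Let $K^\star$ be the worst-case number of episodes needed to find an $\varepsilon$-optimal policy, given that $\mathcal G$, composed with known features and known monotone links, represents the $Q$-function of an optimal policy. Apart from degenerate cases, we prove for every $\mathcal G$ that

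$$
\frac{\mathrm{pk}(\mathcal G,\,120\varepsilon/H)}{\varepsilon^2}\;\lesssim\;K^\star\;\le\;\widetilde O\!\left(\frac{H^3\,\mathrm{pk}(\mathcal G,\,\varepsilon/12H)\,\log\mathcal N}{\varepsilon^2}\right).
$$

The main obstacle is that, without closedness, there is no well-specified regression problem to solve. Running the greedy policy of one critic may refute that critic and no other. Our algorithm, RELAY, acts greedily with respect to an upper quantile of many critics. A different group of critics supports its action at each step. We nest these groups so that their Bellman residuals still telescope. A disappointing episode then counts against a substantial fraction of the class. The peak number bounds how many critics must be set aside to obtain the nesting.

The upper bound also covers actor-critic pairs. The actor class may be arbitrary and enters only through its logarithmic size, and the critic needs to represent only state values.

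Our results are statistical. RELAY keeps a weight for each element of a cover and is not computationally efficient in general. The results complement those of [1] without containing them: linear classes have exponential peak number, so an additional assumption is unavoidable for them.

**Related Work.** ENIAC builds on PC-PG [4] and on the eluder-dimension analyses of [5, 6]. Later actor-critic methods improve its rates under closedness assumptions [7]. Other general theories bound a joint complexity of the class and the MDP, such as Bellman rank [8] or Bellman eluder dimension [9], or combine closedness with coverability [10]. The decision-estimation coefficient [11] gives general upper and lower bounds in terms of a class of models. Under realizability of $Q^\star$ and coverability, learning is possible with resets [12]. For linear classes it is possible without resets if all policies are realizable [13].

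Without conditions on the dynamics, the closest positive results are for a known state aggregation [14], and for linear state values with a simulator and a fixed number of actions [15]. We take from [15] the goal of competing with every realizable policy. Jia et al. [16] characterize, for generative models, the analogous problem in which only a policy class is given; see [17] for the online case. We know of no earlier combinatorial characterization for value classes in stochastic MDPs.

The peak number is a one-sided relative of the star number of Hanneke and Yang [18] and its scale-sensitive version [19]. RELAY borrows importance-weighted exponential weights from EXP4 [20], the reward for optimistic predictions from Feel-Good Thompson sampling [21], and posterior quantiles from Bayes-UCB [22]. The new ingredients are the nested groups, the bound on the weight they exclude, and a hard MDP built from an arbitrary system of peaks.

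**Notation.** We write $[n]=\{1,\dots,n\}$ and $(u)_+=\max\{u,0\}$. For a distribution $p$ on a finite set, $p(G)$ is the mass of $G$. The notation $\widetilde O$ hides logarithmic factors, and $\lesssim$ hides absolute constants.

## 2 Setting

**Markov Decision Process.** We consider episodic MDPs with horizon $H$, disjoint and possibly infinite state layers $\mathcal S_1,\dots,\mathcal S_H$, and a finite action set $\mathcal A$. Action $a_h$ at state $s_h$ produces a random reward $r_h\ge0$ and a next state $s_{h+1}$. The return $R=\sum_h r_h$ is at most $1$. The learner plays $K$ episodes without a simulator. The initial states $s_1^k$ may be chosen adversarially, and $R_k$ is the return of episode $k$. We use the usual value functions $Q^\pi,V^\pi$ and $Q^\star$.

The learner may know sets $\mathcal S_h(s_1)\subseteq\mathcal S_h$ containing every state reachable from $s_1$ at step $h$. Without such knowledge, take $\mathcal S_h(s_1)=\mathcal S_h$.

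**Function Class.** A critic class $\mathcal F$ consists of functions $f:\mathcal S\times\mathcal A\to[0,1]$. We write $f(s)=\max_a f(s,a)$, with $f(s_{H+1})=0$, and let $\mathcal V_{\mathcal F}$ be the class of these state functions. The *slack* of a critic is

$$
\zeta(f)=\sup_{s,a}\big(f(s,a)-\mathbb E[r+f(s')\mid s,a]\big)_+ .
$$

A critic with zero slack is a subsolution of the Bellman equation, and we call it a *certificate*. Every $Q^\pi$ is a certificate. If $\|f-Q^\pi\|_\infty\le\epsilon$, then $\zeta(f)\le2\epsilon$.

**Presentations.** To measure the difficulty of a function class apart from any one MDP, we specify how it can be attached to an MDP. Let $\mathcal G$ be a class of functions $\mathcal X\to[0,1]$. A *presentation* of $\mathcal G$ consists of a feature map $\chi:\mathcal S\times\mathcal A\to\mathcal X$ and non-decreasing $1$-Lipschitz links $\sigma_{s,a}$, all known to the learner. It yields the critics

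$$
(s,a)\mapsto \sigma_{s,a}\big(g(\chi(s,a))\big),\qquad g\in\mathcal G,
$$

clipped to $[0,1]$. A presentation is *affine* if every link is affine, that is, a known baseline plus a known multiple of $g$.

## 3 Algorithms

### 3.1 High-level Framework

RELAY (Algorithm 1) maintains a distribution $p$ over a finite class $\mathcal C$. In each episode it samples a critic $g\sim p$ and tries to obtain the return $g(s_1)$ that this critic predicts. To do so, it builds functions $U_1,\dots,U_H$ with $\max_aU_1(s_1,a)\ge g(s_1)-\alpha$ and acts greedily on them.

> **Algorithm 1: RELAY**
>
> **Input:** a finite class $\mathcal C$. **Hyperparameters:** $d\ge1$, $\alpha\ge0$, $\beta\in(0,\tfrac12]$.
>
> Set $w(f)=1$ for all $f\in\mathcal C$. In each episode:
>
> 1. Observe $s_1$. Let $p\propto w$, draw $g\sim p$, and set $L=\mathcal C$.
> 2. Run TRIM$(L)$. If $g\notin G_0$, replace $L$ by $L\setminus G_0$ and repeat this step.
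> 3. For $h=1,\dots,H$, play $a_h\in\arg\max_aU_h(s_h,a)$ and let
> $$T_h=\{f\in G_h:\ f(s_h,a_h)\ge U_h(s_h,a_h)\}.$$
> 4. If $m<4H\beta$, set $Y\equiv0$. Otherwise set
> $$Y(f)=\beta\sum_{h=1}^H\frac{\mathbf 1\{f\in T_h\}}{p(T_h)}\big(f(s_h,a_h)-r_h-f(s_{h+1})\big).$$
> 5. For all $f$, update $w(f)\leftarrow w(f)\,\dfrac{1+\beta f(s_1)}{1+Y(f)}$.

### 3.2 Policy Construction

Algorithm 2 works backward in time. At each layer it computes an upper quantile of the remaining critics. It then removes those that promise noticeably more than this quantile at some state.

> **Algorithm 2: TRIM$(L)$**
>
> Set $m=p(L)/(4dH)$ and $G_H=L$. For $h=H,\dots,1$, set
> $$U_h(s,a)=\max\big\{u:\ p(\{f\in G_h: f(s,a)\ge u\})\ge m\big\},\qquad U_h(s)=\max_aU_h(s,a),$$
> $$G_{h-1}=\{f\in G_h:\ f(s)\le U_h(s)+\alpha\ \text{ for all }s\in\mathcal S_h(s_1)\}.$$
>
> **Output:** $m$, the functions $U_h$, and the sets $G_0\subseteq\dots\subseteq G_H$.

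A critic in $T_h$ predicts at least $U_h(s_h)$ for the chosen action, and at most $U_{h+1}+\alpha$ at any next state. Any larger drop in $U$ that is not paid out as reward therefore appears in that critic's own Bellman residual.

### 3.3 Critic Update

The numerator in step 5 favors critics that predict high returns. The denominator penalizes critics whose predictions were not met. For a certificate, $Y(f)$ has non-positive conditional mean, whatever the dynamics and whichever steps it is tested on. This is the only property of the MDP that the analysis uses.

## 4 Theory

We state the main results here and prove them in the appendices.

**Definition 1 (Peak Number).** Let $\mathcal G$ be a class of functions on $\mathcal X$ and let $\alpha\ge0$. Then $\mathrm{pk}(\mathcal G,\alpha)$ is the supremum of those $n$ for which there are $g_1,\dots,g_n\in\mathcal G$ and $x_1,\dots,x_n\in\mathcal X$ with

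$$
g_j(x_j)>g_i(x_j)+\alpha\qquad\text{for all }i\ne j .
$$

The upper bound needs this quantity only on one layer of one episode at a time. Define

$$
d_\alpha(\mathcal F)=\sup_{h,\,s_1}\ \min\Big\{\mathrm{pk}\big(\mathcal F|_{\mathcal S_h(s_1)\times\mathcal A},\alpha\big),\ \ |\mathcal A|\cdot\mathrm{pk}\big(\mathcal V_{\mathcal F}|_{\mathcal S_h(s_1)},\alpha\big)\Big\}.
$$

In particular, $d_\alpha(\mathcal F)\le\mathrm{pk}(\mathcal F,\alpha)$.

### 4.1 Main Results for RELAY

Besides boundedness, we keep only the covering assumption of [1].

**Assumption 4.1 (Finite Cover).** The class $\mathcal F$ has a subset of size $\mathcal N(\mathcal F,\alpha)<\infty$ that approximates each of its members within $\alpha$ in supremum norm.

**Theorem 4.1 (Regret of RELAY).** *Let $\alpha,\delta\in(0,1)$. Suppose Assumption 4.1 holds and $d_\alpha(\mathcal F)\le d$. Run RELAY with the finite class and hyperparameters of Appendix B.2. In every MDP, with probability at least $1-\delta$, all $f\in\mathcal F$ satisfy*

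$$
\sum_{k=1}^K\big(f(s_1^k)-R_k\big)\le \mathcal R+KH\big(2\zeta(f)+6\alpha\big),\qquad
\mathcal R=\widetilde O\Big(\sqrt{dH^3K\log\tfrac{3\mathcal N(\mathcal F,\alpha)}{\delta}}\Big).
$$

*On the same event, every policy $\pi$ satisfies*

$$
\sum_{k=1}^K\big(V^\pi(s_1^k)-R_k\big)\le \mathcal R+KH(5\epsilon_\pi+6\alpha),\qquad \epsilon_\pi=\inf_{f\in\mathcal F}\|f-Q^\pi\|_\infty. \tag{1}
$$

**Model misspecification.** The algorithm does not need to know $\epsilon_\pi$. Only the comparator's value function matters, and its approximation error is multiplied by $O(H)$ with no factor of $d$ or $|\mathcal A|$. The first bound allows more: a critic may underestimate values by any amount, provided its slack is small.

**Discounted problems.** For discount factor $\gamma$ and critics in $[0,1/(1-\gamma)]$, multiply rewards and critics at step $h$ by $(1-\gamma)\gamma^{h-1}$ and truncate at step $H$. The truncation adds at most $\gamma^H$ to the slack.

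The second term in the definition of $d_\alpha$ gives a result for arbitrary actors.

**Corollary 4.2 (Arbitrary Actors).** *Let $\Pi$ be any finite class of deterministic policies, and let $\mathcal V$ be a class of functions $\mathcal S\to[0,1]$. Then RELAY achieves (1) for all $\pi\in\Pi$, with*

$$
d=|\mathcal A|\,\mathrm{pk}(\mathcal V,\alpha),\qquad \mathcal N=|\Pi|\,\mathcal N(\mathcal V,\alpha),\qquad \epsilon_\pi=\inf_{V\in\mathcal V}\|V-V^\pi\|_\infty .
$$

### 4.2 A Matching Lower Bound

**Theorem 4.3 (Lower Bound for Every Class).** *Let $\mathcal G$ be any class of functions $\mathcal X\to[0,1]$. Let $H\ge2$, $K\ge1$, $\alpha>0$ and $4\le n\le\mathrm{pk}(\mathcal G,\alpha)$. There are MDPs $M_1,\dots,M_n$ on a common finite state space, with $n$ actions and a fixed initial state, such that:*

1. *One affine presentation of $\mathcal G$ contains, for each $i$, the $Q$-function of a policy that is optimal from the initial state of $M_i$.*
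2. *One presentation of $\mathcal G$ contains $Q^\star$ of every $M_i$.*
3. *For every algorithm and each of its first $K$ episodes, the expected suboptimality in that episode, averaged over $i\in[n]$, is at least*
$$
\frac1{18}\min\Big\{\frac{\alpha H}{6},\ \frac14,\ \sqrt{\frac{n}{128K}}\Big\}.
$$

Let $K^\star(\mathcal G,H,\varepsilon)$ be the least number of episodes that suffices to output a policy with expected suboptimality at most $\varepsilon$. The guarantee must hold for every presentation of $\mathcal G$ and every MDP with a fixed initial state, provided the presentation contains the $Q$-function of a policy optimal from that state.

**Corollary 4.4 (Characterization).** *For every class $\mathcal G$, every $H\ge2$ and every $\varepsilon<1/72$,*

$$
K^\star\le\widetilde O\left(\frac{H^3\,\mathrm{pk}\big(\mathcal G,\frac{\varepsilon}{12H}\big)\,\log\big(2\mathcal N(\mathcal G,\frac{\varepsilon}{12H})\big)}{\varepsilon^2}\right).
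$$

*If $\mathrm{pk}(\mathcal G,120\varepsilon/H)\ge4$, then also*

$$
K^\star+1\ \gtrsim\ \frac{\mathrm{pk}\big(\mathcal G,\frac{120\varepsilon}{H}\big)}{\varepsilon^2}.
$$

*Both bounds remain true if only affine presentations are allowed. They also remain true if all presentations are allowed and must contain $Q^\star$.*

Thus a family of classes with polynomial metric entropy is learnable in polynomially many episodes if and only if its peak number at margin $\alpha$ is polynomial in $1/\alpha$ and the size parameter of the family.

## 5 Examples

**Proposition 5.1.** *Let $\alpha\in(0,1)$.*

1. **Monotone max-out units.** *Let $g_\theta(x)=\max_{i\le n}\psi_i(\theta_i,x)$, where each $\psi_i$ is non-decreasing in $\theta_i\in\mathbb R$ and arbitrary in $x$. This class has peak number at most $n$.*
2. **Smooth critics.** *Suppose the functions in $\mathcal G$ are defined on the unit ball of $\mathbb R^n$, with $\Lambda$-Lipschitz gradients of norm at most $B$. Then*
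$$\mathrm{pk}(\mathcal G,\alpha)\le\Big(1+\frac{B+\Lambda+1}{\sqrt{2\alpha}}\Big)^n.$$
*If $\mathcal G$ contains $x\mapsto1-\|x-c\|^2/4$ for all $c$ in the ball, then $\mathrm{pk}(\mathcal G,\alpha)\ge(4\alpha)^{-n/2}$.*
3. **Unknown abstractions.** *Let $\mathcal F$ consist of all tabular functions of $(h,\phi(s),a)$, where $\phi:\mathcal S\to[S]$ ranges over a class $\Phi$. Let $\mathfrak s$ be the largest $n$ for which some $\phi_1,\dots,\phi_n\in\Phi$, states $s_1,\dots,s_n$ and label $y$ satisfy $\phi_i(s_j)=y\iff i=j$. Then $d_\alpha(\mathcal F)\le S|\mathcal A|\,\mathfrak s\,\lceil1/\alpha\rceil$.*
4. **Classes closed under clipping.** *If $\max\{g,c\}\in\mathcal G$ for all $g\in\mathcal G$ and $c\in[0,1]$, then*
$$\mathrm{pk}(\mathcal G,\alpha)\le\lceil2/\alpha\rceil\big(\dim_E(\mathcal G,\alpha/2)+1\big),$$
*where $\dim_E$ is the eluder dimension.*

**Comparison to eluder dimension.** The two parameters are incomparable. Thresholds on $[N]$ have peak number $1$ and eluder dimension $\Omega(N)$. The functions $(1+\theta^\top x)/2$ on the unit ball have eluder dimension $\widetilde O(n)$, while nearly orthogonal vectors give $e^{\Omega(n)}$ peaks at margin $1/4$.

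For classes closed under clipping, part 4 gives sample complexity $\widetilde O(H^4\dim_E\cdot\log\mathcal N/\varepsilon^3)$. This closure is a property of the class alone. For such classes, realizability of one good policy replaces the closedness assumption of [1].

**Smooth networks.** Fix $n$, $H$, and a smooth class with $\log\mathcal N=O(\log(1/\alpha))$ that contains the quadratic bumps of part 2. Then $K^\star=\widetilde\Theta(\varepsilon^{-2-n/2})$. The dynamics need not be continuous.

**Rich observations.** Part 3 gives sample complexity polynomial in $S,|\mathcal A|,H,\mathfrak s,\log|\Phi|$ and $1/\varepsilon$ whenever some $\phi\in\Phi$ preserves $Q^\star$. This includes exogenous block MDPs [23] with stochastic endogenous dynamics and endogenous rewards. For the $2^{rn}$ linear decoders $\mathbb F_2^n\to\mathbb F_2^r$ we have $\mathfrak s\le(n+1)^r$, because the indicators in the definition of $\mathfrak s$ are linearly independent polynomials of degree at most $r$.

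**Contextual MDPs.** Suppose the initial state is a context that determines a known set of at most $S$ states per layer. Distinct peaks occupy distinct points, so $d_\alpha(\mathcal F)\le S|\mathcal A|$ for every class, including neural networks. Taking $\alpha=1/K$ gives regret $\widetilde O(\sqrt{S|\mathcal A|H^3K\log\mathcal N})$ under $Q^\star$-realizability alone. For $H=1$ this matches the contextual bandit lower bound [24] up to logarithms. The factor $\log\mathcal N$ therefore cannot be removed from Theorem 4.1.

## 6 Conclusion

When nothing is assumed about the dynamics, the peak number determines whether a critic class supports efficient exploration. It gives the sample complexity up to polynomial factors in the horizon and the metric entropy, and the relevant margin is $\Theta(\varepsilon/H)$.

Several questions remain open. Our lower bound uses as many actions as there are peaks, and some classes may be easier with few actions. We have not characterized the case in which $Q^\star$ itself is realizable through affine links. We also do not know the exact dependence on $H$, or whether RELAY can be implemented with standard optimization oracles.

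## Appendix A: Proof Setup

### A.1 Two Properties of the Peak Number

The first lemma says that few functions can rise far above an upper quantile, even when each may choose its own point.

**Lemma A.1 (Mass Above a Quantile).** *Let $G$ be a finite family of functions on $\mathcal X$ with positive weights $p$. Let $U:\mathcal X\to\mathbb R$ satisfy $p(\{f\in G:f(x)>U(x)\})\le\mu$ for every $x$. Then for $\alpha\ge0$, the set*

$$
B=\{f\in G:\ f(x)>U(x)+\alpha\text{ for some }x\}
$$

*has $p(B)\le2\mu\,\mathrm{pk}(G,\alpha)$.*

*Proof.* For each $f\in B$, fix a point $x_f$ with $f(x_f)>U(x_f)+\alpha$. Draw an arrow $f\to g$ whenever $g(x_f)>U(x_f)$. Each $f$ points to itself, and its out-neighbors have mass at most $\mu$. For any non-empty $B'\subseteq B$,

$$
\sum_{g\in B'}p(g)\,p(\{f\in B':f\to g\})=\sum_{f\in B'}p(f)\,p(\{g\in B':f\to g\})\le\mu\,p(B').
$$

So some $g\in B'$ has in-neighbors in $B'$ of mass at most $\mu$.

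Start with $B'=B$. Select such a $g$, delete its in-neighbors and out-neighbors, and repeat until $B'$ is empty. Each round deletes $g$ and removes mass at most $2\mu$.

No arrow joins two distinct selected functions $f$ and $g$. Hence $g(x_f)\le U(x_f)<f(x_f)-\alpha$. The selected functions form a system of peaks, so there are at most $\mathrm{pk}(G,\alpha)$ rounds. ∎

**Lemma A.2 (Invariance).** *A presentation increases neither the peak number nor the covering number. The peak number of a union of classes is at most the sum of their peak numbers.*

*Proof.* A clipped link $\sigma$ is non-decreasing and $1$-Lipschitz, so $\sigma(u)>\sigma(u')+\alpha$ implies $u>u'+\alpha$. Peaks of the presented class at $(s_j,a_j)$ therefore give peaks of $\mathcal G$ at $\chi(s_j,a_j)$. The Lipschitz property also maps covers to covers. The last claim holds because a subset of a system of peaks is again a system of peaks. ∎

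### A.2 Proof Sketch

Lemma A.1 shows that each call to TRIM keeps at least half of its input mass. The nesting of the sets $G_h$ shows that the average penalty is at least $\beta$ times the gap between the sampled prediction and the return, up to the margin. The total weight can therefore grow only about as fast as the learner's returns allow. The weight of a certificate grows at the rate of its own predictions. Comparing the two gives the regret bound.

## Appendix B: Analysis of RELAY

### B.1 Finite Classes

Throughout this subsection, $N=|\mathcal C|$ and $d\ge d_\alpha(\mathcal C)$.

**Lemma B.1 (Trimming).** *For every non-empty $L$, TRIM$(L)$ is well defined and $p(G_0)\ge p(L)/2$.*

*Proof.* Suppose $p(G_h)\ge m$, so that $U_h$ is defined. Since $G_h$ is finite, maximality in the definition of $U_h$ gives

$$
p(\{f\in G_h:f(s,a)>U_h(s,a)\})<m\qquad\text{for all }(s,a).
$$

We apply Lemma A.1 in two ways.

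First, if $f$ is removed, then $f(s)>U_h(s)+\alpha$ at some $s\in\mathcal S_h(s_1)$. At a greedy action $a$ of $f$, this gives $f(s,a)>U_h(s,a)+\alpha$. So Lemma A.1 applies on state-action pairs with $\mu=m$.

Second, a union bound over actions gives $p(\{f\in G_h:f(s)>U_h(s)\})\le|\mathcal A|m$. So Lemma A.1 also applies on states with $\mu=|\mathcal A|m$.

The better of the two bounds gives

$$
p(G_h\setminus G_{h-1})\le2dm=\frac{p(L)}{2H}.
$$

By backward induction, every $G_h$ has mass at least $p(L)/2\ge m$. ∎

Call an episode *active* if its final call to TRIM has $m\ge4H\beta$.

**Lemma B.2 (Penalties).** *In an active episode, $|Y(f)|\le\frac12$ for all $f$, and*

$$
\sum_fp(f)Y(f)^2\le\frac{4H^2\beta^2}{m},\qquad \sum_fp(f)Y(f)\ge\beta\big(g(s_1)-R-H\alpha\big).
$$

*Proof.* Write $\Delta_h(f)=f(s_h,a_h)-r_h-f(s_{h+1})$. We have $|\Delta_h(f)|\le2$ and $p(T_h)\ge m$, so $|Y(f)|\le2H\beta/m\le\frac12$. By Cauchy–Schwarz,

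$$
\sum_fp(f)Y(f)^2\le\beta^2H\sum_{h=1}^H\frac{4}{p(T_h)}\le\frac{4H^2\beta^2}{m}.
$$

Now let $f\in T_h$. Since $a_h$ is greedy for $U_h$, we have $f(s_h,a_h)\ge U_h(s_h)$. If $h<H$, membership in $G_h$ gives $f(s_{h+1})\le U_{h+1}(s_{h+1})+\alpha$. With $U_{H+1}=0$, it follows that

$$
\Delta_h(f)\ge U_h(s_h)-r_h-U_{h+1}(s_{h+1})-\alpha\mathbf 1\{h<H\}.
$$

Average this over $T_h$ and sum over $h$. The terms telescope, giving

$$
\sum_fp(f)Y(f)\ge\beta\big(U_1(s_1)-R-(H-1)\alpha\big).
$$

Finally, $g\in G_0$ gives $U_1(s_1)\ge g(s_1)-\alpha$. ∎

Let $J=12H^2\beta/m$ in an active episode, and $J=1$ otherwise. Let $\mathbb E_k$ denote expectation given the earlier episodes and $s_1^k$.

**Lemma B.3 (Cost of Importance Weighting).** *We have $0\le J_k\le3H$ and*

$$\mathbb E_kJ_k\le64\,dH^3\beta\log_2(1/\beta).$$

*Proof.* The range follows from $m\ge4H\beta$ in active episodes.

Let $L_1=\mathcal C$. Let $C_i$ be the set $G_0$ returned by TRIM$(L_i)$, and let $L_{i+1}=L_i\setminus C_i$. These sets do not depend on $g$. By Lemma B.1, $p(L_i)\le2^{1-i}$.

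Call $i$ is the final call with probability $p(C_i)\le p(L_i)=4dHm_i$. Each active index therefore contributes at most $48dH^3\beta$ to $\mathbb E_kJ_k$.

Index $i$ is active exactly when $p(L_i)\ge16dH^2\beta$. So there are at most $\log_2(1/\beta)$ active indices. The inactive indices come last and have total probability below $16dH^2\beta$. Adding the contributions and using $\log_2(1/\beta)\ge1$ proves the claim. ∎

**Theorem B.4 (Regret for Finite Classes).** *Let $K\ge2$, $\iota=\log(3N/\delta)$ and $\beta=\min\{\frac12,\sqrt{\iota/(dH^3K)}\}$. With probability at least $1-\delta$, every certificate $f\in\mathcal C$ satisfies*

$$
\sum_{k=1}^K\big(f(s_1^k)-R_k\big)\le136\sqrt{dH^3K\iota}\,\log_2K+KH\alpha .
$$

*Proof.* If $K<4dH^3\iota$, the right side exceeds $K$ and there is nothing to prove. Otherwise $\beta=\sqrt{\iota/(dH^3K)}$ and $1/\beta\le K$.

*Growth of the total weight.* Let $W_k$ be the total weight before episode $k$. For $x\ge0$ and $|y|\le\frac12$,

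$$
\frac{1+x}{1+y}=1+x-y-\frac{y(x-y)}{1+y}\le1+x-y+x^2+3y^2 .
$$

Define

$$D_k=\sum_fp_k(f)f(s_1^k)-g_k(s_1^k).$$

Then $|D_k|\le1$ and $\mathbb E_kD_k=0$. In an active episode, apply the inequality above with $x=\beta f(s_1^k)$ and $y=Y_k(f)$, and average over $f\sim p_k$. Lemma B.2 and $\log u\le u-1$ give

$$
\log\frac{W_{k+1}}{W_k}\le\beta\big(R_k+H\alpha+\beta+D_k+J_k\big). \tag{2}
$$

In an inactive episode, the left side is at most $\beta(D_k+g_k(s_1^k))\le\beta(D_k+1)$. So (2) holds there too.

*Three concentration bounds.* Let $f$ be a certificate. The coefficient of $\Delta_h(f)$ in $Y(f)$ is non-negative and is determined before $(r_h,s_{h+1})$ is drawn. Hence $\mathbb E_kY_k(f)\le0$, and $\prod_k(1+Y_k(f))$ is a non-negative supermartingale. By Markov's inequality and a union bound, with probability at least $1-\delta/3$,

$$
\sum_k\log(1+Y_k(f))\le\iota\qquad\text{for all certificates }f\in\mathcal C. \tag{3}
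$$

By Azuma's inequality, with probability at least $1-\delta/3$,

$$
\sum_kD_k\le\sqrt{2K\iota}. \tag{4}
$$

Since $e^u\le1+2u$ on $[0,1]$, we have $\mathbb E_k\exp\big((J_k-2\mathbb E_kJ_k)/(3H)\big)\le1$. Markov's inequality and Lemma B.3 give, with probability at least $1-\delta/3$,

$$
\sum_kJ_k\le128\,dH^3\beta K\log_2K+3H\iota . \tag{5}
$$

*Comparison.* Suppose (3)–(5) hold, and let $f$ be a certificate. Using $W_1=N$, $W_{K+1}\ge w_{K+1}(f)$ and $\log(1+x)\ge x-x^2/2$, we obtain

$$
\log\frac{W_{K+1}}{W_1}\ge\beta\sum_kf(s_1^k)-\frac{K\beta^2}{2}-2\iota .
$$

Compare this with the sum of (2) over $k$, and divide by $\beta$:

$$
\sum_k\big(f(s_1^k)-R_k\big)\le KH\alpha+\frac{2\iota}{\beta}+\frac32\beta K+\sqrt{2K\iota}+3H\iota+128\,dH^3\beta K\log_2K .
$$

The four middle terms sum to at most $8\sqrt{dH^3K\iota}$. The last term equals $128\sqrt{dH^3K\iota}\log_2K$. ∎

### B.2 Covers and Misspecification

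*Proof of Theorem 4.1.* Let $\mathcal F_\alpha\subseteq\mathcal F$ be the cover from Assumption 4.1. Let

$$Z=\{2^i\alpha:\ 0\le i\le\lceil\log_2(1/\alpha)\rceil\}.$$

For $f\in\mathcal F_\alpha$, $z\in Z$ and $s\in\mathcal S_h$, define

$$
f^z(s,a)=\big(f(s,a)-(H-h+1)z\big)_+ .
$$

Let $\mathcal C$ consist of all these functions, so that $|\mathcal C|\le|Z|\,\mathcal N(\mathcal F,\alpha)$. For fixed $z$ and $h$, the same monotone $1$-Lipschitz link is applied to action values and to state values. Lemma A.2 therefore gives $d_\alpha(\mathcal C)\le|Z|d$.

Run RELAY on $\mathcal C$ with dimension parameter $|Z|d$, margin $\alpha$, and $\beta$ as in Theorem B.4. Let $\mathcal R$ be the first term of the resulting bound.

We claim that $f^z$ is a certificate whenever $z\ge\zeta(f)$. Where $f^z(s,a)=0$, the required inequality holds because rewards and critics are non-negative. Elsewhere,

$$
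f^z(s,a)\le\mathbb E\big[r+f(s')-(H-h)z\mid s,a\big]\le\mathbb E\big[r+f^z(s')\mid s,a\big].
$$

Now take any $f\in\mathcal F$, and choose $\bar f\in\mathcal F_\alpha$ within $\alpha$ of it. Then $\zeta(\bar f)\le\min\{1,\zeta(f)+2\alpha\}$. So some $z\in Z$ satisfies $\zeta(\bar f)\le z\le2\zeta(f)+4\alpha$. The certificate $\bar f^z$ has

$$
\bar f^z(s_1)\ge f(s_1)-\alpha-H\big(2\zeta(f)+4\alpha\big).
$$

Theorem B.4 now gives the first claim.

If $\|f-Q^\pi\|_\infty\le\epsilon$, then $\zeta(f)\le2\epsilon$ and $V^\pi(s_1)\le f(s_1)+\epsilon$. Letting $\epsilon\downarrow\epsilon_\pi$ gives (1). ∎

*Proof of Corollary 4.2.* Apply Theorem 4.1 to the critics

$$f(s,a)=V(s)\,\mathbf 1\{a=\pi(s)\},\qquad(\pi,V)\in\Pi\times\mathcal V.$$

Their state functions form the class $\mathcal V$, which gives the stated $d$. Their covering number is at most $|\Pi|\,\mathcal N(\mathcal V,\alpha)$.

Suppose $\|V-V^\pi\|_\infty\le\epsilon$. The expected residual of $f$ is at most $2\epsilon$ at the action $\pi(s)$, and at most $0$ at other actions. So $\zeta(f)\le2\epsilon$ and $V^\pi(s_1)\le f(s_1)+\epsilon$, as before. ∎

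## Appendix C: Analysis of the Lower Bound

*Proof of Theorem 4.3.* Fix peaks $(g_j,x_j)_{j\in[n]}$ at margin $\alpha$. Set

$$
T=\lfloor H/2\rfloor,\qquad\rho=1-\frac1{2T},\qquad v_t=\rho^{\,T-t+1},\qquad
\Delta=\frac1T\min\Big\{\frac{\alpha H}6,\ \frac14,\ \sqrt{\frac n{128K}}\Big\}.
$$

Then $\rho\ge\frac12$, and $v_t\ge\frac12$ for $1\le t\le T+1$. Since $H\le3T$, we also have $\Delta\le\alpha/2$.

*The MDPs.* We define $M_i$ for $i\in\{0,1,\dots,n\}$, where $M_0$ serves only as a reference. There are $T$ stages of two steps each. Stage $t$ has a choice state $c_t$ and gate states $e_{t,1},\dots,e_{t,n}$. Each layer also has a dead state, from which no reward can be obtained. The initial state is $c_1$.

- At $c_t$, action $j$ leads to $e_{t,j}$ with probability $P_i(j)=\rho-\Delta\mathbf 1\{j\ne i\}$. Otherwise it leads to the dead state.
- At $e_{t,j}$, action $1$ leads to $c_{t+1}$ if $t<T$, and pays reward $1$ if $t=T$. All other actions lead to the dead state.

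There are no other rewards. If $H$ is odd, we append an idle step.

For $i\ge1$, the optimal value at $c_t$ is $v_t$, and $Q^\star(c_t,j)=v_{t+1}P_i(j)$. At a gate of stage $t$, $Q^\star$ equals $v_{t+1}$ for action $1$ and $0$ for the other actions.

*Realizability.* For $i,j\in[n]$, let

$$
q_i(j)=\rho+\tfrac12\big(g_i(x_j)-g_j(x_j)\big).
$$

Then $q_i(i)=\rho=P_i(i)$. For $j\ne i$, the peak property gives

$$0\le q_i(j)\le\rho-\alpha/2\le P_i(j).$$

Let $\pi_i$ play action $i$ at every choice state. At $e_{t,j}$, let it play action $1$ with probability $q_i(j)/P_i(j)$, and action $2$ otherwise. This policy always continues at $e_{t,i}$, so it is optimal from every $c_t$ in $M_i$. Moreover,

$$
Q^{\pi_i}(c_t,j)=v_{t+1}q_i(j)=\sigma_{t,j}\big(g_i(x_j)\big),\qquad
\sigma_{t,j}(u)=v_{t+1}\Big(\rho+\frac{u-g_j(x_j)}2\Big).
$$

The link $\sigma_{t,j}$ is affine, has slope in $[0,1]$, and does not depend on $i$. Set $\chi(c_t,j)=x_j$. At gates and dead states, $Q^{\pi_i}=Q^\star$ does not depend on $i$, so constant links represent it. This proves part 1.

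For part 2, use the link $\max\{\sigma_{t,j},\,v_{t+1}(\rho-\Delta)\}$ at $(c_t,j)$. It maps $g_i(x_j)$ to $v_{t+1}P_i(j)=Q^\star(c_t,j)$.

*Information.* We use the standard change of measure for bandits [20]. Let $\mathbb P_i$ be the law of the first $K$ episodes in $M_i$, and let $\mathbb E_i$ be the corresponding expectation. Let $N_i$ count plays of action $i$ at choice states, so that $\sum_iN_i\le KT$. By the chain rule,

$$
\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_i)\le\mathbb E_0[N_i]\,\frac{\Delta^2}{\rho(1-\rho)}\le4T\Delta^2\,\mathbb E_0[N_i].
$$

Pinsker's and Jensen's inequalities give

$$
\frac1n\sum_{i=1}^n\mathrm{TV}(\mathbb P_0,\mathbb P_i)\le\Delta T\sqrt{2K/n}\le\frac18 .
$$

Fix one of the $K$ episodes. Let $X_i\in[0,1]$ be the number of plays of action $i$ at its choice states, divided by $T$. Since $\sum_iX_i\le1$ and $n\ge4$,

$$
\frac1n\sum_{i=1}^n\mathbb E_iX_i\le\frac1n+\frac18\le\frac38 . \tag{6}
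$$

*Suboptimality.* Let $R$ be the return of the fixed episode, and let $\ell_i=v_1-\mathbb E_iR$. The quantity $\ell_i$ is the expected sum of the optimality gaps of the actions played. Each action other than $i$ at a choice state has gap $\Delta v_{t+1}\ge\Delta/2$. The episode visits at least $TR$ choice states. Hence

$$
\ell_i\ge\frac{\Delta T}2\big(\mathbb E_iR-\mathbb E_iX_i\big)\ge\frac{\Delta T}2\Big(\frac12-\ell_i-\mathbb E_iX_i\Big).
$$

Average over $i$, and use (6) and $\Delta T\le\frac14$. This gives $\frac1n\sum_i\ell_i\ge\Delta T/18$, which is part 3. ∎

*Proof of Corollary 4.4.* For the upper bound, apply Lemma A.2 and Theorem 4.1 with $\alpha=\varepsilon/(12H)$ and $\delta=1/K$. Output the policy of a uniformly random episode. Its expected suboptimality is at most $(\mathcal R+1)/K+\varepsilon/2$. This is at most $\varepsilon$ for $K$ of the stated order.

For the lower bound, run the output policy as one additional episode. Apply Theorem 4.3 with $K=K^\star+1$ and $\alpha=120\varepsilon/H$. The first two terms of the minimum exceed $18\varepsilon$, so $\sqrt{n/(128K)}\le18\varepsilon$. Thus $K\gtrsim n/\varepsilon^2$ for every $n$ with $4\le n\le\mathrm{pk}(\mathcal G,\alpha)$. Parts 1 and 2 of Theorem 4.3 give the two variants. ∎

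## Appendix D: Proof of Proposition 5.1

In each part, $(g_j,x_j)$ denotes a system of peaks at margin $\alpha$. We call $g_j(x_j)$ the *height* of peak $j$.

**Part 1.** Assign to each $j$ a unit that attains the maximum in $g_j(x_j)$. Suppose $j\ne j'$ receive the same unit $i$, with $\theta_i^j\le\theta_i^{j'}$. Then

$$g_{j'}(x_j)\ge\psi_i(\theta^{j'}_i,x_j)\ge g_j(x_j),$$

a contradiction. So there are at most $n$ peaks.

**Part 2.** For $i\ne j$, write $b=x_j-x_i$ and $a=\nabla g_j(x_j)-\nabla g_i(x_i)$. The two peak inequalities and smoothness give

$$
2\alpha<\big(g_j(x_j)-g_j(x_i)\big)+\big(g_i(x_i)-g_i(x_j)\big)\le\langle a+\Lambda b,\,b\rangle\le\tfrac14\|a+(\Lambda+1)b\|^2 .
$$

The vectors $\nabla g_j(x_j)+(\Lambda+1)x_j$ are therefore more than $\sqrt{8\alpha}$ apart. They lie in a ball of radius $B+\Lambda+1$, and comparing volumes gives the upper bound. This adapts the classical packing argument of Dudley and of Bronshtein and Ivanov for approximating convex bodies.

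For the lower bound, take a maximal set of centers that are pairwise more than $2\sqrt\alpha$ apart. It covers the ball at that radius, so it has at least $(4\alpha)^{-n/2}$ points. The corresponding bumps form a system of peaks at their centers.

**Part 3.** Work within one layer. Write $x_j=(s_j,a_j)$, and let $\phi_j$ be the decoder of $g_j$. Group the peaks by the action $a_j$, the label $\phi_j(s_j)$, and an interval of length $\alpha$ containing the height. There are at most $S|\mathcal A|\lceil1/\alpha\rceil$ groups.

Let $i\ne j$ lie in one group, with label $y$. If $\phi_i(s_j)=y$, then $g_i(x_j)=g_i(x_i)\ge g_j(x_j)-\alpha$, a contradiction. So each group has at most $\mathfrak s$ members.

**Part 4.** Let $\tau=\alpha/2$. We may assume that there are at least two peaks, so all heights exceed $\alpha$. Group the heights into at most $\lceil1/\tau\rceil$ intervals $(l\tau,(l+1)\tau]$ with $l\ge2$. Relabel one group as $1,\dots,n'$, and set $c=(l-1)\tau$.

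The functions $\tilde g_j=\max\{g_j,c\}$ belong to $\mathcal G$. They satisfy $\tilde g_i(x_j)=c$ for $i\ne j$, and $\tilde g_j(x_j)>c+\tau$. For each $j<n'$, the functions $\tilde g_j$ and $\tilde g_{n'}$ agree on $x_1,\dots,x_{j-1}$ and differ by more than $\tau$ at $x_j$. Each of $x_1,\dots,x_{n'-1}$ is thus $\tau$-independent of its predecessors in the sense of [5]. Hence $n'\le\dim_E(\mathcal G,\tau)+1$. ∎
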